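# A short proof of strong convergence for an inertial extragradient method for equilibrium and fixed-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Panyanak, Khunpanuk, Pholasa and Pakkaranang (J. Inequal. Appl., 2023). The theorem concerns a pseudomonotone equilibrium problem with the usual convexity and weak semicontinuity properties, and a demicontractive mapping $\mathcal T$ with $I-\mathcal T$ demiclosed at zero, in a real Hilbert space. If a common solution exists, their inertial subgradient extragradient method converges strongly to the common solution of least norm. The new proof rests on one linear recursion and one penalty estimate. It needs no preliminary bound on the iterates and no lemma of Maingé or Saejung–Yotkaew type. Two hypotheses are taken in the form used in the original proof: the inertial displacement is of smaller order than the vanishing parameter, and the Lipschitz-type inequality also holds outside the feasible set. Examples show that the statement as printed is false without either correction.

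**MSC:** 47H09; 47J20; 47J25; 65K15

**Keywords:** Equilibrium problem; Demicontractive mapping; Subgradient extragradient method; Strong convergence; Least-norm solution

## 1 Introduction

Equilibrium problems provide a common language for optimization problems, variational inequalities and Nash equilibria [2]. Let $\mathcal M$ be a nonempty closed convex subset of a real Hilbert space $\mathcal Y$, and let $\mathcal L:\mathcal Y\times\mathcal Y\to\mathbb R$ satisfy $\mathcal L(x,x)=0$ for $x\in\mathcal M$. The *equilibrium problem* asks for $p\in\mathcal M$ such that

$$\mathcal L(p,y)\ge0,\quad\forall y\in\mathcal M.\tag{1.1}$$

Its solution set is written $EP(\mathcal M,\mathcal L)$. Given also $\mathcal T:\mathcal Y\to\mathcal Y$, we look for a point of

$$\Omega:=EP(\mathcal M,\mathcal L)\cap\operatorname{Fix}(\mathcal T).$$

Tran et al. [11] treated (1.1) by an extragradient method with two proximal steps. For variational inequalities, Censor et al. [3] moved the second step to a half-space. Strong convergence is commonly obtained by pulling each iterate towards an anchor with a weight $\alpha_k\to0$, as in Halpern's method [6]. Tan et al. [10] combined these ideas with inertia and adaptive step sizes for monotone variational inequalities and demicontractive mappings. Panyanak et al. [8, Theorem 3.4] obtained the corresponding theorem for pseudomonotone equilibrium problems.

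The proofs in [8, 10] first show that the iterates are bounded and then derive two different recursions. They finish by examining subsequences along which the error does not decrease, or almost does not. This last step uses Maingé's lemma [7] in [10], and the Saejung–Yotkaew lemma [9] in [8]. Recent analyses of Halpern-type methods use similar devices [1, 4].

We show that one recursion is enough. Write the new iterate as $(1-\alpha_k)t_k$, and let $p$ be a point of least norm in $\Omega$. Expanding the squared distance to $p$ exactly brings out the quantity

$$E_k=\|t_k\|^2+\frac{c}{\alpha_k}R_k,$$

where $c>0$ and $R_k$ is the sum of the squared residuals. This is a penalized objective for minimizing $\|\cdot\|^2$ over $\Omega$. Along any subsequence on which $E_k$ is bounded, its first term gives weak compactness and its second term gives feasibility in the limit. Hence $\liminf E_k\ge\|p\|^2$ for the whole sequence, and the recursion gives convergence at once. We never have to prove beforehand that the iterates are bounded, that consecutive iterates approach each other, or that $\Omega$ is convex.

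Several ingredients are known. Lemma 3.1 is the usual extragradient estimate [8, 11] with one more term retained. Keeping the residual divided by $\alpha_k$ inside the recursion is a device from the literature on split feasibility and split fixed-point problems. We associate it with Wang and Xu [12], though we have not verified this attribution. Such a quotient also appears in Colao and Foglia [4, Lemma 3.2], where it is combined with a boundedness lemma and Maingé's two cases. Comparing squared norms with $\|p\|^2$ is familiar from Tikhonov regularization [5], Claim 2 below is the classical argument for penalty methods, and Claim 3 is the elementary case of Xu's lemma [13]. Our contribution is to combine these so that the boundedness step and the analysis of nonmonotone errors both disappear.

Section 2 collects elementary facts, and Section 3 contains the proof. Section 4 treats the other algorithms of [8]. Section 5 gives the two counterexamples to the printed hypotheses.

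## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence. Bounded sequences in $\mathcal Y$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. For $x,y,z\in\mathcal Y$ and $\theta\in\mathbb R$,

$$2\langle x-y,z-y\rangle=\|x-y\|^2+\|z-y\|^2-\|x-z\|^2,\tag{2.1}$$

$$\|(1-\theta)x+\theta y-z\|^2=(1-\theta)\|x-z\|^2+\theta\|y-z\|^2-\theta(1-\theta)\|x-y\|^2.\tag{2.2}$$

The normal cone at $u\in\mathcal M$ is $N_{\mathcal M}(u)=\{n:\langle n,y-u\rangle\le0,\ \forall y\in\mathcal M\}$. We write $\omega\in\partial_2\mathcal L(x,u)$ if $\langle\omega,y-u\rangle\le\mathcal L(x,y)-\mathcal L(x,u)$ for all $y\in\mathcal Y$.

**Lemma 2.1** *Let $f$ be convex on a convex set $C\subset\mathcal Y$, and let $v$ minimize $f+\frac12\|w-\cdot\|^2$ over $C$. Then*

$$\langle w-v,y-v\rangle\le f(y)-f(v),\quad\forall y\in C.$$

*Proof* For $\theta\in(0,1)$, comparison of $v$ with $v+\theta(y-v)$ gives

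$$0\le\theta[f(y)-f(v)]-\theta\langle w-v,y-v\rangle+\tfrac12\theta^2\|y-v\|^2.$$

Divide by $\theta$ and let $\theta\to0$. □

## 3 Main results

Throughout, $\mathcal L(x,\cdot)$ is convex for each $x$, as the subgradient and proximal steps of [8] presuppose. The other conditions are as follows.

($\mathcal L1$) $\Omega\neq\emptyset$.

($\mathcal L2$) If $x,y\in\mathcal M$ and $\mathcal L(x,y)\ge0$, then $\mathcal L(y,x)\le0$.

($\mathcal L3$) There are $c_1,c_2>0$ such that, for $x,z\in\mathcal Y$ and $y\in\mathcal M$,

$$\mathcal L(x,z)\le\mathcal L(x,y)+\mathcal L(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

($\mathcal L4$) If $x_k\in\mathcal M$ and $x_k\rightharpoonup x$, then $\limsup_k\mathcal L(x_k,y)\le\mathcal L(x,y)$ for all $y\in\mathcal M$.

($\mathcal L5$) If $x_k\rightharpoonup x$ and $\mathcal Tx_k-x_k\to0$, then $\mathcal Tx=x$. Moreover, for some $\rho\in[0,1)$,

$$\|\mathcal Tx-q\|^2\le\|x-q\|^2+\rho\|\mathcal Tx-x\|^2,\quad\forall x\in\mathcal Y,\ q\in\operatorname{Fix}(\mathcal T).$$

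The following is Algorithm 1 of [8], with $w_k,\alpha_k,\beta_k$ in place of $\varkappa_k,\Im_k,\wp_k$.

**Algorithm 1** (Inertial subgradient extragradient method)

*STEP 0:* Fix $s_0,s_1\in\mathcal M$, $\ell,\tau\in(0,1)$ and $\delta_1>0$. Fix constants $a,b$ and positive sequences $\{\alpha_k\},\{\beta_k\},\{\varrho_k\}$ with

$$0<a<\beta_k<b<\min\{1-\rho,1-\alpha_k\},\qquad\alpha_k\to0,\qquad\sum_k\alpha_k=\infty,\qquad\frac{\varrho_k}{\alpha_k}\to0.$$

*STEP 1:* Pick $\ell_k\in[0,\ell/2]$ with $\ell_k\|s_k-s_{k-1}\|\le\varrho_k$, and put $w_k=s_k+\ell_k(s_k-s_{k-1})$.

*STEP 2:* Put $u_k=\arg\min_{u\in\mathcal M}\{\delta_k\mathcal L(w_k,u)+\frac12\|w_k-u\|^2\}$.

*STEP 3:* Pick $\omega_k\in\partial_2\mathcal L(w_k,u_k)$ with $w_k-\delta_k\omega_k-u_k\in N_{\mathcal M}(u_k)$, and put

$$\mathcal Y_k=\{z\in\mathcal Y:\langle w_k-\delta_k\omega_k-u_k,z-u_k\rangle\le0\},$$

$$v_k=\arg\min_{u\in\mathcal Y_k}\{\delta_k\mathcal L(u_k,u)+\tfrac12\|w_k-u\|^2\}.$$

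*STEP 4:* Put $s_{k+1}=(1-\alpha_k-\beta_k)v_k+\beta_k\mathcal Tv_k$.

*STEP 5:* With

$$r_k=\|w_k-u_k\|^2+\|v_k-u_k\|^2,\qquad\Delta_k=\mathcal L(w_k,v_k)-\mathcal L(w_k,u_k)-\mathcal L(u_k,v_k),$$

put $\delta_{k+1}=\min\{\delta_k,\tau r_k/(2\Delta_k)\}$ if $\Delta_k>0$, and $\delta_{k+1}=\delta_k$ otherwise.

*Remark* The hypotheses above are those used in the proof in [8]. They differ from the printed ones in two places.

1. The inequality in ($\mathcal L3$) is printed for points of $\mathcal M$ only. In [8, (3.3)] it is applied to $(w_k,u_k,v_k)$, although $w_k$ and $v_k$ may lie outside $\mathcal M$. We use it at exactly these triples.
2. The printed algorithm requires $\varrho_k/\beta_k\to0$, whereas [8, (3.32)] uses $\varrho_k/\alpha_k\to0$.

Section 5 shows that neither correction can be omitted. The algorithm in [8] also stops when $w_k=u_k$. The theorem concerns infinite sequences, and our proof applies with or without that test.

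One estimate contains all that we need about the extragradient step.

**Lemma 3.1** *Under ($\mathcal L3$), the sequence $\{\delta_k\}$ has a positive limit, and for every $y\in\mathcal M$,*

$$\|v_k-y\|^2+\Big(1-\frac{\tau\delta_k}{\delta_{k+1}}\Big)r_k\le\|w_k-y\|^2+2\delta_k\mathcal L(u_k,y).\tag{3.1}$$

*Proof* By ($\mathcal L3$), $\Delta_k\le\max\{c_1,c_2\}r_k$. So the nonincreasing sequence $\{\delta_k\}$ is bounded below by $\min\{\delta_1,\tau/(2\max\{c_1,c_2\})\}>0$. STEP 5 also gives $2\Delta_k\le\tau r_k/\delta_{k+1}$, whatever the sign of $\Delta_k$.

Since $v_k\in\mathcal Y_k$ and $\omega_k$ is a subgradient,

$$\langle w_k-u_k,v_k-u_k\rangle\le\delta_k\langle\omega_k,v_k-u_k\rangle\le\delta_k[\mathcal L(w_k,v_k)-\mathcal L(w_k,u_k)].\tag{3.2}$$

The choice of $\omega_k$ gives $\mathcal M\subset\mathcal Y_k$, so by Lemma 2.1,

$$\langle w_k-v_k,y-v_k\rangle\le\delta_k[\mathcal L(u_k,y)-\mathcal L(u_k,v_k)].$$

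Add these inequalities, multiply by 2, and apply (2.1) to both inner products on the left. The result is

$$\|v_k-y\|^2+r_k-\|w_k-y\|^2\le2\delta_k\mathcal L(u_k,y)+2\delta_k\Delta_k.$$

The bound on $2\Delta_k$ now gives (3.1). □

We can now prove [8, Theorem 3.4].

**Theorem 3.2** *Let $\mathcal L$ be convex in its second argument, and let ($\mathcal L1$)–($\mathcal L5$) hold as stated above. Then every infinite sequence $\{s_k\}$ generated by Algorithm 1 converges strongly to $P_\Omega(0)$, the unique point of least norm in $\Omega$.*

*Proof* By ($\mathcal L4$) and ($\mathcal L5$), the nonempty set $\Omega$ is weakly sequentially closed, so it has a point of least norm. Let $p$ be any such point. We prove that $s_k\to p$, which also shows that $p$ is unique.

Put $\lambda_k=\beta_k/(1-\alpha_k)\in(a,1)$ and $t_k=(1-\lambda_k)v_k+\lambda_k\mathcal Tv_k$, so that $s_{k+1}=(1-\alpha_k)t_k$. Since $\delta_k/\delta_{k+1}\to1$ and $\limsup\lambda_k\le b<1-\rho$, there is $c>0$ such that

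$$1-\frac{\tau\delta_k}{\delta_{k+1}}\ge c\quad\text{and}\quad\lambda_k(1-\rho-\lambda_k)\ge c$$

for all large $k$. We consider only such $k$, and define

$$R_k=r_k+\|\mathcal Tv_k-v_k\|^2,\qquad E_k=\|t_k\|^2+\frac{c}{\alpha_k}R_k.$$

**Claim 1:** *With $e_k=\|p\|^2-(1-\alpha_k)E_k+3(\varrho_k/\alpha_k)^2$, we have*

$$\|s_{k+1}-p\|^2\le\Big(1-\frac{\alpha_k}{2}\Big)\|s_k-p\|^2+\alpha_ke_k.\tag{3.3}$$

By ($\mathcal L2$), $\mathcal L(u_k,p)\le0$. Using (2.2) and ($\mathcal L5$), and then (3.1) with $y=p$, we get

$$\|t_k-p\|^2\le\|v_k-p\|^2-\lambda_k(1-\rho-\lambda_k)\|\mathcal Tv_k-v_k\|^2\le\|w_k-p\|^2-cR_k.$$

Now apply (2.2) to $s_{k+1}=(1-\alpha_k)t_k+\alpha_k\cdot0$:

$$\begin{aligned}\|s_{k+1}-p\|^2&=(1-\alpha_k)\|t_k-p\|^2+\alpha_k\|p\|^2-\alpha_k(1-\alpha_k)\|t_k\|^2\\&\le(1-\alpha_k)\|w_k-p\|^2+\alpha_k\big[\|p\|^2-(1-\alpha_k)E_k\big].\end{aligned}$$

Finally, $\|w_k-s_k\|\le\varrho_k$ and $2\varrho_k\|s_k-p\|\le\frac{\alpha_k}{2}\|s_k-p\|^2+2\varrho_k^2/\alpha_k$, so

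$$\|w_k-p\|^2\le\Big(1+\frac{\alpha_k}{2}\Big)\|s_k-p\|^2+\frac{3\varrho_k^2}{\alpha_k}.$$

Since $(1-\alpha_k)(1+\alpha_k/2)\le1-\alpha_k/2$, this proves (3.3).

**Claim 2:** $\liminf_kE_k\ge\|p\|^2$.

Suppose that $E_k\to E<\infty$ along a subsequence. We show that $E\ge\|p\|^2$, taking all limits along that subsequence. By the definition of $E_k$, the points $t_k$ are bounded and $R_k\le\alpha_kE_k/c\to0$. After a further extraction, $t_k\rightharpoonup z$.

As $R_k\to0$, the differences $t_k-v_k$, $v_k-u_k$, $u_k-w_k$ and $\mathcal Tv_k-v_k$ tend to zero. Thus $u_k,v_k,w_k$ are bounded and converge weakly to $z$. In particular $z\in\mathcal M$, and $\mathcal Tz=z$ by ($\mathcal L5$). For $y\in\mathcal M$, inequality (3.1) gives

$$2\delta_k\mathcal L(u_k,y)\ge\|v_k-y\|^2-\|w_k-y\|^2=\langle v_k-w_k,v_k+w_k-2y\rangle\to0.$$

Since $\lim\delta_k>0$, condition ($\mathcal L4$) yields $\mathcal L(z,y)\ge0$. Therefore $z\in\Omega$, and

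$$\|p\|^2\le\|z\|^2\le\liminf\|t_k\|^2\le E.$$

**Claim 3:** $s_k\to p$.

Let $\varepsilon>0$. By Claim 2 and STEP 0, there is $N$ such that $e_k\le\varepsilon/2$ for all $k\ge N$. Subtracting $\varepsilon$ from (3.3) and iterating, we obtain

$$\|s_{k+1}-p\|^2-\varepsilon\le\big(\|s_N-p\|^2-\varepsilon\big)\prod_{j=N}^k\Big(1-\frac{\alpha_j}{2}\Big).$$

The product tends to zero because $\sum\alpha_j=\infty$. Hence $\limsup\|s_k-p\|^2\le\varepsilon$, and $\varepsilon$ was arbitrary. □

## 4 Applications

The proof of Theorem 3.2 uses STEPS 2, 3 and 5 only through Lemma 3.1 and the inclusion $u_k\in\mathcal M$. It therefore also covers Algorithms 2–4 of [8].

**Corollary 4.1** *Under the hypotheses of Theorem 3.2, its conclusion remains true after either or both of the following changes to Algorithm 1:*

(i) *$\mathcal Y_k$ is replaced by $\mathcal M$;*

(ii) *in both alternatives of STEP 5, $\delta_k$ is replaced by $\delta_k+\chi_k$, where $\chi_k\ge0$ and $\sum\chi_k<\infty$.*

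*Proof* It suffices to check Lemma 3.1. Under (i), the inequality between the outer terms of (3.2) follows from Lemma 2.1, applied to the minimizer $u_k$ with $y=v_k$. Under (ii), the lower bound on $\delta_k$ and the upper bound on $\Delta_k$ are unchanged. The positive sequence $\delta_k+\sum_{j\ge k}\chi_j$ is nonincreasing, so $\{\delta_k\}$ still converges. □

## 5 Illustrations

The examples below justify the two corrections in Section 3 and play no part in the proof. In both, $w_k\ne u_k$ for every $k$, so the stopping test of [8] is never met.

**Example 5.1** (*Condition ($\mathcal L3$) on $\mathcal M$ alone is not enough*) Let $\mathcal Y=\mathbb R$, $\mathcal M=[1,\frac43]$, $\mathcal T=I$ and $\mathcal L(x,y)=\mathcal A(x)(y-x)$, where

$$\mathcal A(x)=-1\quad(x\ge1),\qquad\mathcal A(x)=\frac{1-3x}{4}\quad(x<1).$$

On $\mathcal M\times\mathcal M$ we have $\mathcal L(x,y)=x-y$. Thus $\Omega=\{\frac43\}$, the inequality in ($\mathcal L3$) holds on $\mathcal M$, and the other four conditions hold with $\rho=0$. Take

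$$s_0=s_1=1,\quad\ell_k=0,\quad\delta_1=\tfrac12,\quad\tau=\tfrac35,\quad\alpha_k=\tfrac1{k+1},\quad\beta_k=\tfrac14,\quad\varrho_k=\alpha_k^2.$$

The first iteration gives $u_1=v_1=\frac43$, $s_2=\frac23$ and $\delta_2=\frac12$. Suppose that $k\ge2$, $s_k=1-\frac2{3k}$ and $\delta_k=\frac1k$. Then $\mathcal A(s_k)=-\frac12+\frac1{2k}$ and $s_k-\delta_k\mathcal A(s_k)<1$. Consequently

$$u_k=1,\quad\mathcal Y_k=[1,\infty),\quad v_k=1+\frac1{3k},\quad r_k=\frac5{9k^2},\quad\Delta_k=\frac{k+1}{6k^2}.$$

It follows that $\delta_{k+1}=\frac1{k+1}$ and $s_{k+1}=\frac{k}{k+1}v_k=1-\frac2{3(k+1)}$. By induction, $s_k\to1\notin\Omega$.

**Example 5.2** (*The condition $\varrho_k/\beta_k\to0$ is not enough*) Let $\mathcal Y=\mathcal M=\mathbb R^2$ and

$$\mathcal L(x,y)=\tfrac12(y_2^2-x_2^2),\qquad\mathcal T(x_1,x_2)=\Big(\sqrt{x_1^2+\tfrac9{25}x_2^2},\,-\tfrac45x_2\Big).$$

Then $\Omega=\operatorname{Fix}(\mathcal T)=[0,\infty)\times\{0\}$. The mapping $\mathcal T$ is continuous, preserves the norm and does not decrease the first coordinate. Hence ($\mathcal L5$) holds with $\rho=0$. Conditions ($\mathcal L1$)–($\mathcal L4$) are immediate.

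Take $\delta_1=\frac19$. Since $\Delta_k=0$, the step size is constant, and $u_k=v_k$ is obtained from $w_k$ by multiplying the second coordinate by $\frac9{10}$. For a positive integer $N$, define

$$\xi_k=\frac{(-1)^k}{\sqrt{k+N}},\qquad h_k=\tfrac3{10}(4\xi_k-\xi_{k-1}),\qquad g_k=\sqrt{1+\tfrac9{25}h_k^2},$$

$$\beta_k=\frac{1-\xi_{k+1}/h_k}{g_k+\frac45},\qquad\alpha_k=\beta_k(g_k-1),\qquad\varrho_k=|\xi_k-\xi_{k-1}|.$$

As $k+N\to\infty$, we have $h_k/\xi_k\to\frac32$, $\beta_k\to\frac{25}{27}$ and $(k+N)\alpha_k\to\frac38$. Fix $N$ so large that $0.9<\beta_k<0.95<1-\alpha_k$ for all $k\ge1$. Then STEP 0 is satisfied, except that $\varrho_k/\beta_k\to0$ holds in place of $\varrho_k/\alpha_k\to0$.

Take $\ell=\frac23$, $s_0=(1,\xi_0)$ and $s_1=(1,\xi_1)$. If $s_{k-1}=(1,\xi_{k-1})$ and $s_k=(1,\xi_k)$, then $\ell_k=\frac13$ is admissible and gives $v_k=(1,h_k)$. Therefore

$$s_{k+1}=(1-\beta_kg_k)(1,h_k)+\beta_k\big(g_k,-\tfrac45h_k\big)=(1,\xi_{k+1}).$$

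By induction, $s_k\to(1,0)$, whereas $P_\Omega(0)=(0,0)$.

## 6 Conclusion

Under the hypotheses used in its original proof, the strong convergence theorem of [8] follows from the recursion (3.3) and the bound $\liminf E_k\ge\|p\|^2$. The term $\|t_k\|^2$ supplies compactness where it is needed, and weak lower semicontinuity of the norm identifies the limit. The same argument covers all four algorithms of [8].
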